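# ON THE SEQUENTIAL DENSITY OF PROPER EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the nets in Fu's density theorems can be shortened. For every nonzero closed convex cone with a base in $\mathbb R^\Gamma$, $\Gamma$ uncountable, some compact convex set requires an index set as complicated as the family of finite subsets of $\Gamma$. For compact sets in duals of Fréchet spaces, with the topology of compact convergence, the optimal index set is $\mathbb N^{\mathbb N}$. In the strong dual of a separable reflexive Fréchet space, the theorem for weakly compact sets and cones with a bounded base holds with sequences if and only if every point of the local closure of a bounded set is the limit of a sequence from that set. This condition is strictly weaker than metrizability of the bounded sets. When the Fréchet space has Hilbertian seminorms, it also characterizes the corresponding sequential Arrow–Barankin–Blackwell theorem.

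In [1], Fu proved two density theorems for a locally convex space ordered by a closed convex cone. If the cone has a base, every efficient point of a compact set is a limit of proper efficient points in the sense of Luc [2]. If the base is bounded, the same holds for weakly compact sets, with convergence in the original topology. For convex sets these results give the theorem of Arrow, Barankin, and Blackwell [3]. Fu's approximating points form a net indexed by neighbourhoods of the origin, whereas the earlier arguments in normed spaces produce sequences.

We ask whether the nets are needed. For compact sets, Theorems 1–3 give matching upper and lower bounds on the index set. For weakly compact sets, Theorem 4 determines exactly which strong duals of separable reflexive Fréchet spaces admit sequences. Theorem 5 does the same for convex sets when the seminorms are Hilbertian.

We begin with the terminology. The letter $E$ denotes a real Hausdorff locally convex space with dual $E^*$, and $\mathbb N=\{1,2,\dots\}$. An *ordering cone* is a closed convex cone $C\ne\{0\}$ with a *base*, that is, a convex set which generates $C$ and whose closure omits $0$. Put
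$$C^*=\{f\in E^*:f\ge0\text{ on }C\},\qquad C^\sharp=\{f\in E^*:f>0\text{ on }C\setminus\{0\}\}.$$
By separation, $C^\sharp\neq\emptyset$, and $v\in C$ if and only if $f(v)\ge 0$ for all $f\in C^*$.

A point $x\in A$ is *efficient* if $(x-C)\cap A=\{x\}$. It is *proper efficient*, or briefly *proper*, if there is a closed convex cone $K\ne E$ with
$$C\setminus\{0\}\subset\operatorname{int}K,\qquad (x-K)\cap A\subset x+K.$$
In that case no $a\in A$ satisfies $x-a\in\operatorname{int}K$. The sets of efficient and proper points are written $E(A,C)$ and $\operatorname{Prop}E(A,C)$. The set $\operatorname{Ps}E(A,C)$ consists of the points which minimize some $f\in C^\sharp$ on $A$. For convex $A$,
$$\operatorname{Prop}E(A,C)=\operatorname{Ps}E(A,C).$$
One inclusion is in the proof of [1, Theorem 3]; for the other take $K=\{f\geq0\}$.

For a directed set $I$, call $x$ *$I$-approximable* if it is the limit of a net of proper points indexed by $I$. Write $I\succeq J$ if there is a map $\sigma:I\to J$ such that, for each $j\in J$, eventually $\sigma(i)\ge j$. In that case every $J$-approximable point is $I$-approximable. The family $\operatorname{Fin}(\Gamma)$ of finite subsets of $\Gamma$ is ordered by inclusion, and $\mathbb N^{\mathbb N}$ coordinatewise.

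We shall use twice the following consequence of the Krein–Milman theorem and Milman's converse.

(M) *If $L$ and $A=\operatorname{cl}\operatorname{conv}L$ are compact, every minimizer of $f\in E^*$ on $A$ lies in the closed convex hull of the minimizers of $f$ on $L$.*

**Theorem 1.** *Let $\Gamma$ be uncountable, and let $E$ be either*

(i) *$\mathbb R^\Gamma$ with the product topology, or*

(ii) *$\ell_\infty(\Gamma)$ with the weak\* topology.*

*For every ordering cone $C\subset E$ there are a compact set $A$, convex in case* (i), *and a point $x\in E(A,C)$ which is $I$-approximable if and only if $I\succeq\operatorname{Fin}(\Gamma)$. Moreover, $x$ is not in the closure of any set of fewer than $|\Gamma|$ proper points.*

*Proof.* In both spaces a compact set carries the topology of coordinatewise convergence. Given an efficient point $x$ and $S\in\operatorname{Fin}(\Gamma)$, Fu's first theorem provides a proper point within $1/(1+|S|)$ of $x$ in each coordinate from $S$. So $x$ is $\operatorname{Fin}(\Gamma)$-approximable.

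It remains to find $A$, $x$, and a family of $|\Gamma|$ neighbourhoods $V_\gamma$ of $x$ such that each proper point belongs to $V_\gamma$ for only finitely many $\gamma$. A net of proper points $x_i\to x$ then yields the map $\sigma(i)=\{\gamma:x_i\in V_\gamma\}$, and the last assertion follows by counting. Fix $g\in C^\sharp$ and $e\in C$ with $g(e)=1$.

(i) The set $C^*$ separates points, and $E$ is the full algebraic dual of $E^*$. Hence $C^*$ spans $E^*$. Extend $g$ to a Hamel basis of $E^*$ by members of $C^*$, labelled $f_n$ ($n\in\mathbb N$) and $h_\gamma$ ($\gamma\in\Gamma$). Let $[t,u,y]=-te+w$, where
$$g(w)=0,\qquad f_n(w)=u_n,\qquad h_\gamma(w)=y_\gamma .$$
This defines a topological isomorphism of $\mathbb R\times\mathbb R^{\mathbb N}\times\mathbb R^\Gamma$ onto $E$.

Choose $\varepsilon_n$ strictly decreasing to $0$ with $\sum\varepsilon_nf_n(e)\le1/2$. With $\delta_n$ the $n$th unit vector, put
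$$L_n=\Big\{[\varepsilon_n,\delta_n,y]:y\in[0,1]^\Gamma,\ \sum_\gamma y_\gamma\le n\Big\},\qquad L_\infty=\{[0,0,y]:y\in[0,1]^\Gamma\}.$$
The union $L$ of these sets is compact, and so is $A=\operatorname{cl}\operatorname{conv}L$. On $A$ we have $u\ge0$, $\sum u_n\le1$, and $t=\sum\varepsilon_nu_n$.

Let $x=[0,0,\mathbf 1]$. If $a=[t,u,y]\in A$ and $x-a\in C$, then applying $f_n$ gives $u_n\le tf_n(e)$. Hence $0\le t\le t/2$. So $g(x-a)=t=0$ and $a=x$. Thus $x$ is efficient.

A proper point minimizes some $f\in E^*$ with $f(e)=1$. There is $N$ such that $f[0,u,y]$ depends only on $u_1,\dots,u_N$ and on at most $N$ coordinates of $y$. If $\mu=\min f(L_\infty)$, then $\min f(L_n)=\mu-\varepsilon_n$ for $n>N$. So the minimizers of $f$ on $L$ lie in $L_1\cup\dots\cup L_{N+1}$. By (M), the proper point satisfies $\sum y_\gamma\le N+1$. Take $V_\gamma=\{[t,u,y]:y_\gamma>1/2\}$.

(ii) The support of $g\in\ell_1(\Gamma)$ is countable, so its complement $\Delta$ has cardinality $|\Gamma|$. Let $Q$ consist of the $y\in[-1,1]^\Gamma$ which vanish off $\Delta$. Let $Q_n$ consist of those $y\in Q$ for which $|y_\gamma|<1$ for at most $n$ indices $\gamma\in\Delta$.

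Each $Q_n$ is compact. It misses $-C$, since $g=0$ on $Q$ and $0\notin Q_n$. We may therefore choose $\varepsilon_n$ strictly decreasing to $0$, with $\varepsilon_1\|e\|_\infty\le1/2$, so that $Q_n-\varepsilon_ne$ also misses $-C$. The set
$$A=Q\cup\bigcup_n(Q_n-\varepsilon_ne)$$
is compact, and $x=0$ is efficient.

No $y\in Q$ is proper. Indeed, if $K$ is a cone with $e\in\operatorname{int}K$, there are $f_1,\dots,f_n\in E^*$ with $e+\bigcap\ker f_i\subset\operatorname{int}K$. Let $z$ be an extreme point of
$$\{z\in Q:f_i(z)=f_i(y),\ i\le n\}.$$
Any $n+1$ coordinates support a nonzero vector of $\bigcap\ker f_i$, so extremality forces $z\in Q_n$. Then $z-\varepsilon_ne\in A$ and $y-(z-\varepsilon_ne)\in\operatorname{int}K$.

Every proper point thus lies in some $Q_n-\varepsilon_ne$. Take $V_\gamma=\{y:|y_\gamma|<1/2\}$ for $\gamma\in\Delta$. ∎

The neighbourhoods of the origin in $\mathbb R^\Gamma$ form a directed set equivalent to $\operatorname{Fin}(\Gamma)$ under $\succeq$. In this space, therefore, Fu's index set is optimal for every ordering cone.

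From now on $F$ is a Fréchet space, defined by increasing seminorms $|\cdot|_k$, and $E$ is its dual. We use on $E$ either the topology of uniform convergence on compact subsets of $F$ or, if $F$ is reflexive, the strong topology. In both cases $E^*=F$. For $v\in E$ and $\alpha\in\mathbb N^{\mathbb N}$ put
$$\|v\|_k=\sup\{f(v):|f|_k\le1\}\in[0,\infty],\qquad D(\alpha)=\{f\in F:|f|_k\le\alpha(k)\text{ for all }k\}.$$
By the Banach–Steinhaus theorem, every weakly bounded subset of $E$ is bounded for some $\|\cdot\|_k$.

Our upper bounds rest on the next lemma, which replaces Fu's expansion cones.

**Lemma 1.** *Let $C\subset E$ be an ordering cone, let $A$ be weakly compact, and let $y_0\in A$. Let $0\in D_k\subset C^*$, and suppose that, for each $m$,*
$$\sup_{f\in D_k}|f|_m=O(2^{-k})\qquad(k\to\infty).$$
*Put $\rho_k(v)=\sup_{f\in D_k}f(v)$. One can choose successively $y_1,y_2,\ldots\in E(A,C)$ so that*
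$$\rho_k(y_k-y_{k-1})<r_k$$
*and every weak cluster point of $(y_k)$ is proper. Here each $r_k>0$ may be prescribed after $y_{k-1}$ is known.*

*Proof.* We may assume $r_k\le1/k$. Along with the points we construct weakly continuous functions $u_k$, strictly increasing for the order of $C$, such that
$$u_k(y_{k-1})<\min_Au_k+r_k. \tag{1}$$
Let $u_1=g$, where $g\in C^\sharp$ is scaled so that (1) holds.

Given $u_k$, let $y_k$ minimize the weakly lower semicontinuous function $u_k+\rho_k(\cdot-y_{k-1})$ on $A$. This point is efficient because $\rho_k$ is increasing. By (1), $\rho_k(y_k-y_{k-1})<r_k$. Subadditivity of $\rho_k$ gives
$$u_k(z)+\rho_k(z-y_k)\ge u_k(y_k)\qquad(z\in A).$$

Now let $r_{k+1}$ be given. The weakly open sets
$$\{z:u_k(z)+f(z-y_k)>u_k(y_k)-r_{k+1}\},\qquad f\in D_k,$$
cover $A$. Choose a finite set $S_k\subset D_k$ which contains $0$ and gives a subcover. Put
$$q_k=\max_{f\in S_k}f,\qquad p_k=(1-\eta_k)q_k+\frac{\eta_k}{|S_k|}\sum_{f\in S_k}f,\qquad u_{k+1}=u_k+p_k(\cdot-y_k).$$
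For sufficiently small $\eta_k\in(0,1)$, (1) holds with $k+1$ in place of $k$. This finishes the construction.

The set $\{\sum f_k:f_k\in S_k\}$ is a continuous image of $\prod S_k$, so it is compact in $F$. Its support function $q=\sum q_k$ is therefore continuous on $E$. It is also nonnegative and sublinear. Since $A$ is bounded for some $\|\cdot\|_m$, the functions $u_k$ converge uniformly on $A$.

By (1), every weak cluster point $y$ of $(y_k)$ minimizes the limit function. For $z\in A$ and $v=y-z$, sublinearity of the $p_k$ now gives
$$g(v)\le\sum_kp_k(-v)\le q(-v). \tag{2}$$
Let $K=\{v:g(v)\ge2q(-v)\}$. This is a closed convex cone contained in $\{g\ge0\}$. Since $q=0$ on $-C$, its interior contains $C\setminus\{0\}$.

Suppose $v=y-z\in K$ with $z\in A$. Then (2) forces $g(v)=q(-v)=0$ and $p_k(-v)=0$ for all $k$. So the numbers $f(-v)$, $f\in S_k$, have maximum $0$ and mean $0$, and hence all vanish. Therefore $q(v)=0$ and $-v\in K$. Thus $y$ is proper. ∎

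Recall that the *bounding number* $\mathfrak b$ is the least cardinality of a subset of $\mathbb N^{\mathbb N}$ whose members are not all eventually dominated by one sequence. The *density* of a space is the least cardinality of a dense subset.

**Theorem 2.** *Let $E$ be the dual of a Fréchet space $F$, with the topology of compact convergence. Let $C$ be an ordering cone and $A$ a compact set. Then every $x\in E(A,C)$ is $\mathbb N^{\mathbb N}$-approximable. If $F$ is a Banach space, or has density less than $\mathfrak b$, then $x$ is the limit of a sequence of proper points.*

*For convex $A$ the same statements hold for the weak\* topology.*

*Proof.* Apply Lemma 1 with $y_0=x$, $D_k=2^{-k}(C^*\cap D(\alpha))$, and $r_k=4^{-k}$. Summing the increments, we obtain a proper point $x_\alpha$ with
$$f(x_\alpha-x)\le1\qquad(f\in C^*\cap D(\alpha)).$$
Each positive multiple of each $f\in C^*$ eventually lies in $D(\alpha)$. So a cluster point $y$ of $(x_\alpha)$ satisfies $f(y-x)\le0$ for all $f\in C^*$. This means $y\in x-C$, and hence $y=x$. By compactness, $x_\alpha\to x$.

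Under either additional hypothesis there is an $\alpha$ for which $C^*\cap\bigcup_nD(n\alpha)$ is dense in $C^*$. For a Banach space this is clear. In the other case, take a dense subset of $C^*$ of cardinality less than $\mathfrak b$, and let $\alpha$ eventually dominate $(|f|_k)_k$ for every $f$ in it. The preceding argument then shows that $x_{n\alpha}\to x$ as $n\to\infty$.

Finally, the weak\* topology has the same compact sets, ordering cones, and sets $\operatorname{Ps}E(A,C)$ as the topology of compact convergence. ∎

By Theorem 1(ii), convexity cannot be dropped from the last assertion, even for Banach spaces. The index set and the cardinal bound are also sharp.

**Theorem 3.** *For each of the following statements there are a Fréchet space $F$, a ray $C$ and a compact convex set $A$ in its dual $E$, and a point $x\in E(A,C)$ for which the statement holds. Here $E$ has the topology of compact convergence.*

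(i) *The point $x$ is $I$-approximable if and only if $I\succeq\mathbb N^{\mathbb N}$.*

(ii) *The space $F$ has density $\mathfrak b$, and no sequence of proper points converges to $x$.*

*Proof.* Let $\Gamma\subset\mathbb N^{\mathbb N}$ contain the constant sequences $\bar m$, and let
$$F=\mathbb R\times\Big\{f\in\mathbb R^\Gamma:\sum_{\beta\in\Gamma}\beta(k)|f(\beta)|<\infty\text{ for all }k\Big\}.$$
With the seminorms given by these sums, $F$ is a Fréchet space of density $|\Gamma|$. Its dual contains $[-1,0]\times[0,1]^\Gamma$ as a compact set with the product topology. Let $C=\mathbb R_+(1,0)$.

Let $\Omega$ be the set of pairs $(\alpha,y)\in(\mathbb N\cup\{\infty\})^{\mathbb N}\times[0,1]^\Gamma$ such that $y(\beta)=0$ unless $\beta\le\alpha$. It is compact. Put
$$\psi(\alpha)=\sum_k\frac{2^{-k}}{\alpha(k)},\qquad L=\{(-\psi(\alpha),y):(\alpha,y)\in\Omega\},\qquad A=\operatorname{cl}\operatorname{conv}L.$$
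Every point $(-t,y)$ of $L$, and hence of $A$, satisfies $t\le1/m+1-y(\bar m)$ for all $m$. Therefore $x=(0,\mathbf 1)$ is efficient.

A proper point minimizes some $(1,f)\in F$. Let $(\alpha,y)$ minimize $-\psi(\alpha)+\sum f(\beta)y(\beta)$ on $\Omega$, and suppose that $\alpha(k)=\infty$. Replace $\alpha(k)$ by $m$, and replace $y(\beta)$ by $0$ whenever $\beta(k)>m$. The value increases by at most
$$-\frac{2^{-k}}m+\sum_{\beta(k)>m}|f(\beta)|=-\frac{2^{-k}}m+o(1/m).$$
This is negative for large $m$, a contradiction.

Thus $\alpha\in\mathbb N^{\mathbb N}$ for every minimizer. The minimizers form a compact set, so all these $\alpha$ lie below one $\alpha^*\in\mathbb N^{\mathbb N}$. By (M), the proper point has $y(\beta)=0$ unless $\beta\le\alpha^*$.

Consequently, a net of proper points tending to $x$ yields a net $(\alpha_i^*)$ which is eventually above each $\beta\in\Gamma$. Taking $\Gamma=\mathbb N^{\mathbb N}$ and using Theorem 2, we obtain (i). For (ii), take $\Gamma$ of cardinality $\mathfrak b$ and not eventually dominated by one sequence. Countably many $\alpha_i^*$ are eventually dominated by one sequence, so they cannot have the stated property. ∎

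Thus $\mathfrak b$ is exactly the least density at which sequences can fail in Theorem 2. The continuum hypothesis implies $\mathfrak b=\aleph_1$, while Martin's axiom with $2^{\aleph_0}>\aleph_1$ implies $\mathfrak b>\aleph_1$ (see [4]). Whether sequences suffice for all Fréchet spaces of density $\aleph_1$ is therefore independent of ZFC.

We turn to weakly compact sets, where sequences can fail in separable spaces. Let $F$ be reflexive and let $E$ carry the strong topology. A sequence $(y_n)$ converges *locally* to $y$ if $\|y_n-y\|_k\to0$ for some $k$. A set is *locally closed* if it contains the limits of its locally convergent sequences. These are the closed sets of a translation invariant topology, finer than the strong one. The *local closure* $\operatorname{lcl}S$ is the smallest locally closed set containing $S$.

For $s=(s_1,\dots,s_m)\in\mathbb N^m$, let
$$W_s=\{v\in E:f(v)\le1\text{ whenever }|f|_k\le s_k\text{ for all }k\le m\}.$$
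Write $\alpha|m=(\alpha(1),\dots,\alpha(m))$. The sets $W_{\alpha|m}$ are weakly closed and increase with $m$.

**Lemma 2.** *A sequence $(v_n)$ tends to $0$ in $E$ if and only if for every $\alpha\in\mathbb N^{\mathbb N}$ there is $m$ such that $v_n\in W_{\alpha|m}$ for all large $n$.*

*Proof.* The polars of the sets $D(\alpha)$ form a base at $0$, and the polar of $D(\alpha)$ contains $W_{\alpha|m}$. This proves sufficiency.

If the condition fails for $\alpha$, there are $n_1<n_2<\cdots$ and $f_m\in F$ with $f_m(v_{n_m})>1$ and $|f_m|_k\le\alpha(k)$ for $k\le m$. The set $\{f_m\}$ is bounded, so $(v_n)$ does not tend to $0$. ∎

**Theorem 4.** *For the strong dual $E$ of a separable reflexive Fréchet space, the following are equivalent.*

(i) *For every ordering cone $C$ with a bounded base and every weakly compact set $A$, each point of $E(A,C)$ is the limit of a sequence in $\operatorname{Prop}E(A,C)$.*

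(ii) *For every bounded set $S$, each point of $\operatorname{lcl}S$ is the limit of a sequence in $S$.*

(iii) *For every bounded set $B$ and every $\alpha\in\mathbb N^{\mathbb N}$, there is $m$ with $0\notin\operatorname{lcl}(B\setminus W_{\alpha|m})$.*

*The limits in* (i) *and* (ii) *are strong limits. If* (i) *fails, it fails for a ray.*

*Proof.* (i)⇒(ii). Suppose that $S$ is bounded, $0\in\operatorname{lcl}S$, and no sequence in $S$ tends to $0$. Then $0\notin S$ and $E$ is infinite-dimensional. The weak closure $B$ of $S$ is weakly compact and contains $\operatorname{lcl}S$. Its weak topology is metrizable because $F$ is separable. Fix a metric for it, and give $B\times[0,\infty)$ the sum metric.

Call a compact set $R\subset B\times[0,\infty)$ *steep* if for each $(y,t)\in R$ with $y\notin S$ there are $(z_n,t_n)\in R$ with
$$t_n>t,\qquad \frac{z_n-y}{t_n-t}\to0\quad\text{in }E. \tag{3}$$
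Let $P$ be the set of $y\in B$ such that $(y,0)$ belongs to steep sets of arbitrarily small diameter. Singletons show that $S\subset P$.

We claim that $P$ is locally closed. Let $y_n\in P$ and $\|y_n-y\|_k\to0$. Choose positive $\varepsilon_n\to0$ with $\|y_n-y\|_k/\varepsilon_n\to0$, and steep sets $R_n\ni(y_n,0)$ of diameter less than $1/n$. Then
$$R=\{(y,0)\}\cup\bigcup_{n\ge N}\big(R_n+(0,\varepsilon_n)\big) \tag{4}$$
is compact and steep, and its diameter tends to $0$ as $N\to\infty$. This proves the claim. Hence $\operatorname{lcl}S\subset P$.

The set $(\operatorname{lcl}S)\setminus\{0\}$ contains $S$, so it is not locally closed. It therefore contains a locally null sequence $(y_n)$. Choose $e\ne0$ so that the line $\mathbb Re$ contains no $y_n$. Form the set (4) with $y=0$ and $N=1$, taking each $R_n$ so small that its projection to $B$ misses this line. Put
$$C=\mathbb R_+e,\qquad A=\{y-te:(y,t)\in R\}.$$
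Then $A$ is weakly compact and $A\cap\mathbb Re=\{0\}$. So $0$ is efficient.

Let $(y,t)\in R$ with $y\notin S$, and let $K$ be a cone with $e\in\operatorname{int}K$. By (3), for large $n$,
$$(y-te)-(z_n-t_ne)=(t_n-t)\Big(e-\frac{z_n-y}{t_n-t}\Big)\in\operatorname{int}K.$$
Thus every proper point has the form $y-te$ with $y\in S$ and $(y,t)\in R_n+(0,\varepsilon_n)$ for some $n$.

The image in $A$ of each of these pieces is weakly compact and omits $0$. Along a null sequence of proper points we would therefore have $n\to\infty$, hence $t\to0$, and hence $y\to0$. This contradicts the choice of $S$. So (i) fails for the ray $C$.

(ii)⇒(iii). Suppose that $0\in\operatorname{lcl}(B\setminus W_{\alpha|m})$ for all $m$. Choose $v\in E$ and $f\in F$ with $f(v)=1$, and put
$$B_m=\Big\{y\in B\setminus W_{\alpha|m}:|f(y)|<\frac1{2m}\Big\},\qquad S=\bigcup_m\Big(\frac vm+B_m\Big).$$
The set $S$ is bounded. Since $0\in\operatorname{lcl}B_m$, we have $v/m\in\operatorname{lcl}S$ for every $m$, and so $0\in\operatorname{lcl}S$.

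By (ii), there is a null sequence $v/m_n+y_n$ with $y_n\in B_{m_n}$. The value of $f$ at its $n$th term exceeds $1/(2m_n)$. Hence $m_n\to\infty$ and $y_n\to0$. As $y_n\notin W_{\alpha|m_n}$, this contradicts Lemma 2.

(iii)⇒(i). We may assume that the efficient point is $0$. Since $C$ has a bounded base, there are $g\in C^\sharp$ and $l$ with $\|c\|_l\le g(c)$ for all $c\in C$. We shall apply Lemma 1 with
$$D_k=\{f\in C^*:|f|_{k+l}\le2^{-k}\}.$$
If $|f|_{k+l}\le1$, then $f+g\in C^*$. Consequently
$$\|v\|_{k+l}\le2^k(1+|g|_{k+l})\rho_k(v)-g(v)\qquad(v\in E). \tag{5}$$

Fix $k$, let $y$ be efficient, and let $z_j\in A$ satisfy $\rho_k(z_j-y)\to0$. Every member of $C^*$ has a positive multiple in $D_k$. So each weak cluster point of $(z_j)$ lies in $(y-C)\cap A=\{y\}$. Thus $g(z_j-y)\to0$, and (5) shows that $z_j\to y$ locally. This has the following consequence.

(∗) *If $Z$ is locally closed, $y\in E(A,C)\setminus Z$, and $k\in\mathbb N$, then there is $r>0$ such that no $z\in A\cap Z$ satisfies $\rho_k(z-y)<r$.*

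There are only countably many finite sequences $s$ with $0\notin\operatorname{lcl}(A\setminus W_s)$. List them as $s^1,s^2,\dots$. For fixed $n$, the set
$$Z=\bigcup_{j\le n}\operatorname{lcl}(A\setminus W_{s^j})$$
is locally closed and omits $0$. Start Lemma 1 at $y_0=0$, and use (∗) to choose each $r_k$ so that $y_k\notin Z$. All the $y_k$ then lie in the weakly closed set $\bigcap_{j\le n}W_{s^j}$. So this set contains a proper point $x_n$.

By (iii), every $\alpha$ has an initial segment among the $s^j$. Lemma 2 now gives $x_n\to0$. ∎

The counterexample in this proof need not be convex. We can make it convex when the seminorms of $F$ are *Hilbertian*, that is, induced by semidefinite inner products. Such a Fréchet space is automatically reflexive.

**Theorem 5** (the sequential Arrow–Barankin–Blackwell theorem)**.** *Let $E$ be the strong dual of a separable Fréchet space with Hilbertian seminorms. Then the conditions of Theorem 4 are equivalent to the following.*

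(iv) *For every ordering cone $C$ with a bounded base and every weakly compact convex set $A$, each point of $E(A,C)$ is the strong limit of a sequence in $\operatorname{Ps}E(A,C)$.*

*Proof.* Condition (iv) is a special case of (i). For the converse, take the increasing seminorms $|\cdot|_k$ to be Hilbertian, and suppose that $B$ and $\alpha$ violate (iii).

Choose $l$ so that $B$ is bounded in the Hilbert space $H=\{v:\|v\|_l<\infty\}$. Scale the norm $\|\cdot\|$ of $H$ so that $B$ lies in the unit ball. On bounded subsets of $H$, the weak topologies of $H$ and $E$ agree. For $m\ge l$ put
$$Q_m(v)=\sup\Big\{f(v)^2:\sum_{k\le m}2^{-k}\alpha(k)^{-2}|f|_k^2\le1\Big\}.$$
These are continuous nonnegative quadratic forms on $H$, decreasing in $m$. We have $Q_m>1$ outside $W_{\alpha|m}$. Also $Q_m\le1/16$ on $W_{\alpha'|m}$, where $\alpha'(k)=2^{k+2}\alpha(k)$. By Lemma 2, every sequence $(v_n)$ in $H$ which tends to $0$ in $E$ satisfies
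$$\limsup_nQ_m(v_n)\le1/16\quad\text{for some }m\ge l. \tag{6}$$

Fix $m\ge l$, and let $\Phi=Q_m-\frac12\|\cdot\|^2$. The set
$$Z=\{y\in H:\|y\|\le1,\ \Phi(y)\ge1/2\}$$
contains $B\setminus W_{\alpha|m}$ and omits $0$. So it is not locally closed. Let $y_n\in Z$ converge locally to $y\notin Z$. Then $\|y\|\le1$ and $y_n\to y$ weakly in $H$. Hence
$$\Phi(y_n-y)=\Phi(y_n)-\Phi(y)+o(1)\ge\tfrac12-\Phi(y)+o(1),$$
where $\frac12-\Phi(y)>0$. Normalizing a tail of $(y_n-y)$, we obtain a locally null sequence of unit vectors of $H$ on which $Q_m\ge1/2$. It is weakly null in $H$.

We now choose an array $v_{ij}$ ($i\ge l$, $j\ge1$), taking row $i$ from the sequence just found for $m=i$. We require
$$\|v_{ij}\|_{k(i)}\le2^{-j} \tag{7}$$
for a suitable $k(i)$. The vectors are chosen one at a time. If the $n$th one is in row $i$, we also require its inner products with the earlier ones to have modulus at most $8^{-n}$, both in $H$ and for $Q_l,\dots,Q_i$.

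Since $2\sum_n(n-1)8^{-n}<1/4$, the map $Ta=\sum a_{ij}v_{ij}$ is an isomorphic embedding of $\ell_2$ in $H$. Moreover,
$$Q_m(Ta)\ge\tfrac14\|a\|^2\quad\text{if the rows }a_i\text{ with }i<m\text{ vanish}. \tag{8}$$

Let $e=v_{l1}$, $w=v_{l2}$, $C=\mathbb R_+e$, and $b_{ij}=1/(ij)$. Let $A$ consist of the points $-se+tw+Ta$ for which
$$a_l=0,\qquad\|a\|\le1,\qquad\|a_i\|\le it\quad(i>l),\qquad(s-\langle b,a\rangle)^2\le t\le1 .$$
This set is closed, bounded, and convex in $H$, so it is weakly compact in $E$. The only point with $t=0$ is $0$, which is therefore efficient.

Suppose that a point of $A$ minimizes $f\in F$, where $f(e)=1$. It has $t>0$, because $f(-\sqrt\tau\,e+\tau w)<0$ for small $\tau>0$. We claim that it has $\|a\|=1$. Otherwise choose $i>l$ with $it>1$. For each $j$, the point can be moved within $A$ in both directions $\pm(v_{ij}-b_{ij}e)$. Hence $f(v_{ij})=1/(ij)$ for all $j$, contrary to (7).

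Finally, suppose that such points, with parameters $(s_n,t_n,a^n)$, tend to $0$ in $E$. They tend weakly to $0$ in $H$, so $s_n,t_n\to0$. Hence $Ta^n\to0$ in $E$. Each fixed row of $a^n$ tends to $0$ in norm, while $\|a^n\|=1$. By (8), $\liminf_nQ_m(Ta^n)\ge1/4$ for every $m\ge l$. This contradicts (6), so (iv) fails. ∎

Condition (ii) holds whenever the bounded subsets of $E$ are metrizable. The following example shows that (ii) can fail, and also that it can hold without this metrizability.

**Example.** Let $M$ be a separable Fréchet space with Hilbertian seminorms. Let $\pi:M\to\ell_2$ be a continuous linear map whose range contains the unit vectors $\delta_j$. Put
$$F=\Big\{f=(f_i)\in M^{\mathbb N}:\sum_i\|\pi f_i\|^2<\infty\Big\}.$$
We identify $F$ with a closed subspace of $M^{\mathbb N}\times\ell_2(\ell_2)$ by $f\mapsto(f,(\pi f_i))$, so Theorems 4 and 5 apply. The formula $f(v_{ij})=\langle\pi f_i,\delta_j\rangle$ defines a bounded array in $E$.

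(a) Let $M=\ell_2$ and $\pi\delta_j=\delta_j/j$. Use the seminorms given by
$$|f|_k^2=\sum_i\|\pi f_i\|^2+\sum_{i\le k}\|f_i\|^2.$$
Then $\|v_{ij}\|_i\le1/j$, so each row is locally null. For $\alpha\equiv2$ and $i>m$, the element of $F$ whose only nonzero component is $f_i=2j\delta_j$ shows that $v_{ij}\notin W_{\alpha|m}$. Thus (i)–(iv) all fail.

(b) By a classical example of Köthe and Grothendieck, there is a Montel echelon space $M$ of order two with a continuous linear surjection $\pi$ onto $\ell_2$ (see [5, §27]). Use this pair. Since $M$ is Montel, each row of $(v_{ij})$ tends to $0$ in $E$.

However, no sequence $v_{i_nj_n}$ with $i_n\to\infty$ tends to $0$. To see this, choose $f^n\in F$ supported at $i_n$ with $\pi f^n_{i_n}=\delta_{j_n}$. The set $\{f^n\}$ is bounded, and $f^n(v_{i_nj_n})=1$. Hence the bounded set $\{v_{ij}\}\cup\{0\}$ is not metrizable.

Nevertheless (ii) holds. Let $B\subset E$ be weakly compact, with a metric $d$ for its weak topology. Write $F=M^k\oplus F'$, where $F'$ consists of the elements whose first $k$ components vanish. For large $k$, equicontinuity shows that the restriction to $F'$ of each $v\in B$ factors through the surjection
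$$F'\to\ell_2(\ell_2),\qquad f\mapsto(\pi f_i)_{i>k}.$$
Let $h(v)\in\ell_2(\ell_2)$ represent this restriction.

The surjection is open, so local convergence in $B$ implies convergence for the metric
$$d'(v,v')=d(v,v')+\|h(v)-h(v')\|.$$
Thus the local closure of any $S\subset B$ lies in its $d'$-closure. Since $M^k$ is Montel, $d'$-convergence implies strong convergence. This proves (ii), so (i)–(iv) all hold.

## Concluding remarks

In normed spaces, sequences of proper points come from the approximating cones of Sterna-Karwat [6] or the dilating cones of Borwein and Zhuang [7]. See García-Castaño and Melguizo-Padial [8] for recent nonconvex results in that setting. In locally convex spaces, Gallagher and Saleh [9], Fu [1], and Newhall and Goodrich [10] proved topological density. Daniilidis, De Bernardi, and Miglierina [11] showed that boundedness of the base cannot be omitted for weakly compact sets. In our counterexamples all of Fu's hypotheses hold, and it is the index set that cannot be improved.

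Ng and Zheng [12] obtained weak sequential density for weakly compact convex sets in normed spaces, together with density results in dual spaces. The convex Banach case of Theorem 2 is close to their work and to Phelps's theorem on weak\* support points [13], and we claim no novelty for that case. The iteration in Lemma 1 is modelled on the variational principle of Borwein and Preiss [14]. The extreme point argument in Theorem 1(ii) is the one familiar from Lyapunov's convexity theorem.

Lemma 2 is a standard fact about duals of Fréchet spaces, and local closure is closure in the Mackey-closure topology (see [15]). Bierstedt and Bonet [16] proved that the bounded sets of the strong dual of a Fréchet space are metrizable exactly when the space satisfies Heinrich's density condition. Example (b) shows that this is not the criterion for sequential density. The construction in the Example is of Moscatelli type (compare [17]), and (a) is the Hilbertian form of the Köthe–Grothendieck space. We leave open whether Theorem 5 holds for all separable reflexive Fréchet spaces.
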